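# The Memory Cost of Partial Monotonicity in Streaming Submodular and BP Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Gao, Han, Li, and Zhao gave a one-pass algorithm for maximizing the sum of an $m$-monotone suBmodular function and a suPermodular function (BP) under a cardinality constraint $k$. When the supermodular curvature $\kappa$ is zero and the optimal value is known, it stores $k$ elements and has ratio $m/2$. We study how far this can be improved as $k\to\infty$, counting stored elements and allowing unlimited computation. For $\kappa=0$ and known optimum, we prove that $m/2$ is the optimal deterministic ratio with $k$ stored elements whenever $7/8\le m<1$. In the same setting, for every $m<1$ and $\varepsilon<1/10$, the deterministic memory needed for ratio $1/2-\varepsilon$ is $(1-m)k/(2\varepsilon)$, up to an additive $2k$. Randomization removes this dependence on $\varepsilon$. For $m>0$, a normalized supermodular term, a known optimum, and a stream fixed in advance, we attain expected ratio $(1-\kappa)/(2-\kappa)-\mathcal O(\log k/k)$ with $\mathcal O(k/m)$ stored elements.

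**Key words:** submodular maximization; monotonicity ratio; streaming model; memory lower bound; randomized algorithm

## 1 Introduction

A set function $B\colon 2^N\to\mathbf R^+$ is submodular if the gain from adding an element does not increase as the set grows. Its monotonicity can be measured on a continuous scale [2]: $B$ is $m$-monotone if $B(S')\ge mB(S)$ for all $S\subseteq S'$. The value $m=1$ gives the monotone functions, and $m=0$ imposes only non-negativity. BP maximization [3] adds a supermodular term $P$ and asks for

$$\max_{S\subseteq N,\ |S|\le k}\{B(S)+P(S)\}.\tag{1}$$

Yang et al. [1] studied Problem (1) when the elements arrive in a stream. Their basic algorithm is told the optimum and keeps one set of at most $k$ elements. Its stated guarantee is $(1-\kappa)/(2-\kappa)$ times a benchmark in which $B$ is discounted by $m$, where $\kappa$ is the curvature of $P$.

At $\kappa=0$ this is the ratio $m/2$. The factor $1/2$ is unavoidable with small memory [5]. The factor $m$ is not, since Alaluf et al. [6] reach $1/2-\varepsilon$ for every non-negative submodular function with $\mathcal O(k/\varepsilon)$ stored elements, given the optimum. These results leave open whether any extra memory is needed to remove the discount.

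We show that deterministic algorithms do need it, and we determine how much. Below, the optimal value is given, computation is unrestricted, $P(\varnothing)=0$, and the lower bounds are asymptotic in $k$.

- For $m<1$, no deterministic algorithm storing $ck$ elements has ratio above $\max\{\frac25,\frac12(1-\frac{1-m}{c+2-m})\}$, even when $P=0$. For $c=1$ and $7/8\le m<1$, none has ratio above $m/2$. In that range the algorithm of Ref. [1] is therefore optimal at $\kappa=0$ (Theorem 1).
- For $\kappa=0$ and integer $c$, the algorithm of Ref. [6] has ratio $\frac12(1-\frac{1-m}{c})$ with $ck$ stored elements (Theorem 2). For $\varepsilon<1/10$, the deterministic memory needed for ratio $1/2-\varepsilon$ is thus $\frac{1-m}{2\varepsilon}k\pm2k$ (Corollary 1).
- For $m>0$ and a stream fixed in advance, a randomized algorithm storing $\mathcal O(k/m)$ elements has expected ratio $\frac{1-\kappa}{2-\kappa}-\mathcal O(\frac{\log k}{k})$ against the undiscounted optimum (Theorem 3).

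So at $\kappa=0$, every fixed $m\in(0,1)$ separates the two kinds of algorithms. With $\mathcal O(k)$ stored elements, randomized algorithms reach $1/2-o(1)$ and deterministic algorithms do not.

**Paper organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 proves the lower bounds. Section 5 treats deterministic (Section 5.1) and randomized (Section 5.2) algorithms. Section 6 lists what remains open.

## 2 Related Work

For monotone submodular functions, a single threshold gives ratio $1/2$ with $k$ stored elements when the optimum is known [4]. Without that knowledge, $\mathcal O(k/\varepsilon)$ elements suffice for $1/2-\varepsilon$ [7]. Feldman et al. [5] showed that ratio $1/2+\varepsilon$ requires $\Omega(\varepsilon n/k^3)$ memory on streams of length $n$. Lower bounds that count stored elements appear in Huang et al. [8].

For non-monotone functions, Alaluf et al. [6] obtain $1/2-\varepsilon$ with $\mathcal O(k/\varepsilon)$ elements given an estimate of the optimum, and with $\mathcal O(k/\varepsilon^2)$ elements otherwise. They finish with an exhaustive search, as we do. Hajiaghayi, Mittal, and Monemizadeh [9] recently proved that the optimal semi-streaming ratio drops to $4/9$ with polynomially many queries. Bounds in terms of $m$ are known offline [2] and for the secretary problem [10]. We know of no earlier bound below $1/2$ for algorithms with $ck$ stored elements and unlimited queries, and of no algorithm reaching $1/2-o(1)$ with $\mathcal O(k)$ elements for $m<1$.

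Our lower bound builds on two earlier ideas. Hiding one optimal element in each block, among decoys that partly cover later optimal elements, is due to Feldman et al. [5]. We construct a time-invariant function of this kind. A final element that conflicts with the stored ones was used by Buchbinder, Feldman, and Schwartz [11] to prove a bound of $1/2$. We tune this conflict to the buffer, so that the ratio falls below $1/2$ while the function stays $m$-monotone.

Our randomized algorithm draws on random selection from a buffer [12], subsampling [13], and weighted sampling with one random number per element [15]. Its new feature is an acceptance rate tied to the surplus that accepted elements have earned above the threshold.

## 3 Preliminary

Write $f(A|S)=f(A\cup S)-f(S)$ and $x^+=\max\{x,0\}$. Let $H=B+P$, let $O$ be an optimal solution, and let $\mathrm{OPT}=H(O)$. Throughout, $B$ is non-negative, submodular, and $m$-monotone. The function $P$ is non-negative and supermodular with $P(\varnothing)=0$, and hence monotone. In the notation of Ref. [1], $m_B=m$ and $m_P=1$.

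**Definition 1** The function $P$ has curvature at most $\kappa\in[0,1)$ if $(1-\kappa)P(e|S)\le P(e)$ for all $S$ and $e\notin S$.

**Definition 2** A one-pass algorithm has *buffer size* $M$ if it holds at most $M$ elements between arrivals. A discarded element cannot return to the buffer or appear in the output.

In the lower bounds, an algorithm may keep unlimited side information and query any set of elements that have arrived, including discarded ones. Our algorithms query only elements they hold, and keep $\mathcal O(1)$ numbers per element.

**Lemma 1** Let $f$ be non-negative and submodular, and let $A\subseteq N$.

(i) If $f$ is $m$-monotone and $S_1,\dots,S_c$ are disjoint, then $f(A\cup S_i)\ge(1-\frac{1-m}{c})f(A)$ for some $i$.

(ii) Let $0\le j\le M$ be integers with $M\ge1$, and let $|Z|\le M$. Some $Z'\subseteq Z$ with $|Z'|\le j$ satisfies $f(A\cup Z')\ge(1-\frac jM)f(A)+\frac jMf(A\cup Z)$.

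(iii) If a random set $X$ contains each element with probability at most $\pi$, then $\mathbf E f(A\cup X)\ge(1-\pi)f(A)$.

**Proof** Part (i) follows from $\sum_if(S_i|A)\ge f(\bigcup_iS_i|A)\ge-(1-m)f(A)$. For (ii), pad $Z$ with null elements to $\{z_1,\dots,z_M\}$, and average the inequality $f(Z'|A)\ge\sum_{z_i\in Z'}f(z_i|A\cup\{z_1,\dots,z_{i-1}\})$ over all $j$-subsets $Z'$. Part (iii) is Lemma 2.2 of Ref. [14]. ■

Put $\ell(S)=\sum_{e\in S}P(e)$, so that $\ell\le P\le\ell/(1-\kappa)$. The next lemma reduces the BP guarantees to guarantees for $B+\ell$.

**Lemma 2** Suppose $v\le\frac{1-\kappa}{2-\kappa}(\alpha B(O)+P(O))$. Then the $k$ elements with largest $P(e)$ have $H$-value at least $v$, or $\alpha B(O)+\ell(O)\ge2v$. The second alternative always holds when $\kappa=0$.

**Proof** If the first alternative fails, then $\ell(O)<v$, so $P(O)\le\ell(O)+\frac{\kappa}{1-\kappa}v$. For $\kappa=0$ this last inequality always holds. Substituting it into the hypothesis gives the second alternative. ■

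## 4 Lower Bounds for Deterministic Algorithms

**Theorem 1** Fix $m\in[0,1)$ and $c>0$, and let $k$ be sufficiently large. For every deterministic algorithm with buffer size $ck$ that is told $\mathrm{OPT}$, there is an instance with $P=0$ and $B(\varnothing)=0$ on which its ratio is at most $\rho+\mathcal O(k^{-1/4})$, where

(a) $\rho=\max\left\{\dfrac25,\ \dfrac12\left(1-\dfrac{1-m}{c+2-m}\right)\right\}$ in general;

(b) $\rho=m/2$ if $c=1$ and $m\ge7/8$.

Since $P=0$, the theorem applies under every upper bound on the curvature. It also applies to the fair model of Ref. [1], by taking one group with lower bound zero.

In this section, $\approx$, $\lesssim$, and $\gtrsim$ hide an additive $\mathcal O(\sqrt k\log k)$ whose constant depends only on $m$ and $c$.

### 4.1 A monotone function that hides its optimum

Let $T=k-1$. The stream starts with blocks $N_1,\dots,N_T$, each of size $n_0=\lfloor ck\rfloor+1$. Block $N_t$ has one special element $o_t$, and its other elements are *decoys*. Put $r=k^{-1/2}$ and $\beta=1/(1+r)$, and define modular functions

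$$h_0(S)=0,\qquad h_t(S)=\beta h_{t-1}(S)+r\,|S\cap N_t\setminus\{o_t\}|.$$

Summing a geometric series gives

$$\sum_{t=1}^Th_t(S)\le(1+r)\cdot(\text{number of decoys in }S).\tag{2}$$

Let $\Gamma(h)=\ln(1+h)/\ln(1+r)$ and $\gamma(h)=\Gamma(h)-\Gamma(\beta h)$. Because $1+h+r=(1+r)(1+\beta h)$, we have

$$\Gamma(h+r)=1+\Gamma(\beta h).\tag{3}$$

Define

$$G(S)=\sum_{t=1}^TG_t(S)+\Gamma(\beta h_T(S)),\qquad G_t(S)=\begin{cases}1,&o_t\in S,\\ \gamma(h_t(S)),&o_t\notin S.\end{cases}$$

**Lemma 3** The function $G$ has the following properties.

(i) It is normalized, monotone, and submodular.

(ii) Its restriction to $N_1\cup\dots\cup N_t$ does not depend on the choice of $o_t,\dots,o_T$.

(iii) Each element of a block has value $1$, and $G(\{o_1,\dots,o_T\})=T$.

(iv) Uniformly in $S$, $\ G(S)\approx\sum_t\left(1-\dfrac{\mathbf 1[o_t\notin S]}{1+h_t(S)}\right)$.

**Proof** The derivative $\gamma'(h)=r/\big((1+h)(1+h+r)\ln(1+r)\big)$ is positive and decreasing. By Eq. (3),

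$$1-\gamma(h)=\frac{\ln(1+r/(1+h))}{\ln(1+r)}\in\left[\frac1{1+h},\frac{1+r}{1+h}\right].\tag{4}$$

The lower bound uses concavity of the logarithm. The upper bound uses $x/(1+x)\le\ln(1+x)\le x$. Hence all marginals of $G_t$ are non-negative and non-increasing. The same holds for $\Gamma(\beta h_T)$, which proves (i).

If $S\subseteq N_1\cup\dots\cup N_t$, the terms after $G_t$ telescope to $\Gamma(\beta h_t(S))$. Whether or not $o_t\in S$, Eq. (3) then gives

$$G(S)=\sum_{s<t}G_s(S)+\Gamma\big(\beta h_{t-1}(S)+r|S\cap N_t|\big).$$

This proves (ii) and shows that singletons have value $\Gamma(r)=1$. The rest of (iii) is immediate. Part (iv) follows from Eq. (4), $rT\le\sqrt k$, and $\Gamma(\beta h_T)\le\Gamma(n_0)=\mathcal O(\sqrt k\log k)$. ■

Write $g(h)=h/(1+h)$. By (iv), a set of decoys has $G$-value about $\sum_tg(h_t)$.

### 4.2 The last element

Let $\delta=1-m$. The two parts of Theorem 1 use the following parameters.

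| Part | $\sigma$ | $W$ | $L(d)$ |
|---|---|---|---|
| (a) | $0$ | $\min\{1/4,\ \delta/(1+c)\}$ | $W(1+c)/(1+d)$ |
| (b) | $3/8$ | $7\delta/(4m)$ | $4W/(1+d)^2$ |

In both parts $0<W\le1/4$. Put $V=1+2\sigma+W$ and $K=k^{3/4}$.

The adversary announces the optimum $K+VT$ and presents the blocks in order. It answers queries with $K\mathbf 1[S\ne\varnothing]+G(S)+\sigma|S|$. After block $t$, it chooses as $o_t$ an element of $N_t$ that is not in the buffer. Such an element exists because $n_0>ck$. By Lemma 3(ii), the choice is consistent with all earlier answers.

Let $D$ be the buffer after block $T$. It consists of at most $ck$ decoys. Put $d_t=h_t(D)$. One last element $w$ now arrives, which $G$ and the $h_t$ ignore. The objective is $B(S)=K\mathbf 1[S\neq\varnothing]+B_0(S)$, where

$$B_0(S)=G(S)+\sigma|S\setminus\{w\}|+\mathbf 1[w\in S]\Big((W+\sigma)T-\sigma|S\cap D|-\sum_tL(d_t)\,h_t(S\cap D)\Big).$$

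Thus $w$ brings a bonus but charges for each buffered element used with it. Since the algorithm is deterministic, its run on this fixed instance is the run just described.

**Lemma 4** The function $B$ is submodular, and $\mathrm{OPT}=K+VT$ for large $k$.

**Proof** The last term of $B_0$ is a multiple of $\mathbf 1[w\in S]$ minus a non-negative combination of the products $\mathbf 1[w\in S]\mathbf 1[e\in S]$. It is therefore submodular, as are the other terms of $B$.

By Lemma 3(iii), a feasible set containing $w$ has value at most $K+VT$, with equality for $\{o_1,\dots,o_T,w\}$. Any other feasible set has value at most $K+(1+\sigma)k$, which is smaller for large $k$. ■

**Lemma 5** Every feasible $S\subseteq D\cup\{w\}$ satisfies $B_0(S)\lesssim(1/2+\sigma)k$.

**Proof** Write $h_t=h_t(S)$. By Eq. (2), $\sum_th_t\lesssim k$ and $\sum_td_t\lesssim ck$. The identity

$$\frac{1+h}4-g(h)=\frac{(1-h)^2}{4(1+h)}\ge0\tag{5}$$

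settles the case $w\notin S$.

If $w\in S$, then $B_0(S)\approx\sigma T+\sum_t\big(g(h_t)+W-L(d_t)h_t\big)$. Let $\nu(d)=(1+d)/(1+c)$ in part (a), and $\nu(d)=d$ in part (b). In both parts $\sum_t\nu(d_t)\lesssim k$, so it suffices to prove, for all $h,d\ge0$, that

$$g(h)+W-L(d)h\le\tfrac14+\left(\tfrac14-W\right)h+W\nu(d).\tag{6}$$

In part (a), $L=W/\nu$. The right side of Eq. (6) minus the left side equals

$$\frac{(1-h)^2}{4(1+h)}-W\Big(1+h-\nu-\frac h\nu\Big)\ge\frac{(1-\sqrt h)^2}4-W(1-\sqrt h)^2\ge0.$$

Here we used $(1+\sqrt h)^2\ge1+h$ and $\nu+h/\nu\ge2\sqrt h$.

In part (b), $L=4Wg'(d)$. By concavity,

$$g(h)-hg'(d)\le g(d)-dg'(d)=\frac{d^2}{(1+d)^2}\le\frac d4.$$

Adding $4W$ times this inequality to $1-4W$ times $g(h)\le(1+h)/4$ gives Eq. (6). ■

**Lemma 6** For large $k$, the function $B$ is non-negative and $m$-monotone.

**Proof** It suffices to show that

$$B_0(S')\gtrsim mB_0(S)\quad\text{for all }S\subseteq S'.\tag{7}$$

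Indeed, for $S'\ne\varnothing$, the term with $K$ contributes at least $\delta k^{3/4}$ to $B(S')-mB(S)$, and this absorbs the error. Taking $S=\varnothing$ then gives non-negativity. On sets without $w$, the function $B_0$ is non-negative and monotone, so assume $w\in S'$. Put $y_t=h_t(S\cap D)$ and $y'_t=h_t(S'\cap D)$, so that $y_t\le y_t'\le d_t$.

*Part (a).* The function $F(X)=G(X)+WT\mathbf 1[w\in X]$ is monotone, and $B_0\le F$. Moreover,

$$F(S')-B_0(S')\le\delta\sum_t\frac{y'_t}{1+d_t}\le\delta\sum_tg(y'_t)\approx\delta G(S'\cap D)\le\delta F(S').$$

Hence $B_0(S')\gtrsim mF(S')\ge mB_0(S)$.

*Part (b).* Here $mV=7/4$, $W=\delta V$, $m\ge7\delta$, and $dL(d)\le W$. The marginal of $w$ in $B_0$ is thus at least $\sigma T-\sigma k=-\sigma$. This proves Eq. (7) when $w\notin S$.

Now let $w\in S$. Elements outside $D\cup\{w\}$ have non-negative marginals, so we may assume $S'\setminus S\subseteq D$. The two sets then share the quantities $z_t=h_t(S\setminus D)$ and $\iota_t=\mathbf 1[o_t\notin S]$, and the number $Z$ of decoys outside $D$. Define

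$$\psi_t(y)=V-L(d_t)y-\iota_t\Big(\sigma+\frac1{1+y+z_t}\Big).$$

Lemma 3(iv) gives $B_0(S)\approx\sum_t\psi_t(y_t)+\sigma Z$, and likewise for $S'$. Let $\bar z_t=\min\{z_t,2\}$. By Eq. (2), $Z\ge\sum_t\bar z_t/(1+r)\approx\sum_t\bar z_t$. Dropping the index $t$, it remains to prove

$$\psi(y')-m\psi(y)+\delta\sigma\bar z\ge0\qquad(0\le y\le y'\le d).\tag{8}$$

On $[0,d]$, the function $\psi$ is concave and at least $V-W-\sigma-1=\sigma>0$. Thus $\psi(y')\ge\min\{\psi(y),\psi(d)\}$, and we may take $y'=d$. If $\iota=0$, then $\psi(d)\ge V-W=mV\ge m\psi(y)$.

Let $\iota=1$, and put $a=1+d+z$ and $L=L(d)$. Convexity gives $1/(1+y+z)\ge1/a+(d-y)/a^2$. The left side of Eq. (8) is therefore at least

$$W-Ld+m\Big(Ly+\frac{d-y}{a^2}\Big)-\delta\Big(\sigma+\frac1a\Big)+\delta\sigma\bar z.\tag{9}$$

This is affine in $y$, so we check the endpoints. At $y=d$, it is at least $mW-\delta(1+\sigma)=\delta\sigma>0$.

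For $y=0$, put $\eta=(1-d)/(1+d)\in(-1,1]$ and $s=(1+d)/a\in(0,1]$. Then

$$W-Ld=W\eta^2,\qquad \frac d{a^2}=\frac{(1-\eta^2)s^2}4,\qquad\frac1a=\frac{s(1+\eta)}2.$$

Since $W\ge7\delta/4$ and $m\ge7\delta$, expression (9) is at least $\delta\Phi$, where

$$\Phi=\frac74(\eta^2+s^2-\eta^2s^2)-\frac{s(1+\eta)}2+\frac38(\bar z-1).$$

If $z\ge2$, then $1/a\le1/3<3/8$, so $\Phi>0$. Otherwise let $\mu=\max\{|\eta|,s\}$. We have $\eta^2+s^2-\eta^2s^2\ge\mu^2$, $\ s(1+\eta)\le\mu+\mu^2$, and $\bar z=(1+d)(1/s-1)\ge1/\mu-1$. Consequently,

$$\Phi\ge\frac{10\mu^3-4\mu^2-6\mu+3}{8\mu}=\frac{(\mu-3/5)^2(10\mu+8)+3/25}{8\mu}>0.$$

This proves Eq. (8). ■

**Proof of Theorem 1** By Lemmas 4 and 6, the instance is valid and the announced optimum is correct. The output lies in $D\cup\{w\}$, so Lemma 5 bounds the ratio by $(1/2+\sigma)/V+\mathcal O(k^{-1/4})$. The leading term is $1/(2+2W)=\rho$ in part (a), and $\frac78\cdot\frac{4m}7=\frac m2$ in part (b). ■

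## 5 Algorithms with Known Optimum

In this section, $f=B+\ell$. This function is non-negative, submodular, and $m$-monotone, and $f\le H$.

### 5.1 Deterministic threshold algorithm

**Theorem 2** Let $c\ge1$ be an integer, and suppose we are given $v$ with

$$0<v\le\frac{1-\kappa}{2-\kappa}\left(\Big(1-\frac{1-m}c\Big)B(O)+P(O)\right).$$

A deterministic one-pass algorithm finds a feasible $S$ with $H(S)\ge v$. Its buffer size is $ck$ if $\kappa=0$, and $(c+1)k$ otherwise.

Algorithm 1 is that of Alaluf et al. [6], whose analysis gives $1/2-2/c$ for submodular functions. We follow their argument, keeping track of $m$ and the constant.

**Algorithm 1 Disjoint threshold sets**

1. Set $S_1,\dots,S_c\leftarrow\varnothing$.
2. For each arriving $e$: if some $i$ has $|S_i|<k$ and $f(e|S_i)\ge v/k$, add $e$ to one such $S_i$.
3. Return the feasible subset of $\bigcup_iS_i$ that maximizes $f$.

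**Proof of Theorem 2** If $\kappa>0$, also keep the $k$ elements with largest $P(e)$, and return the better solution. By Lemma 2, we may assume $(1-\frac{1-m}c)B(O)+\ell(O)\ge2v$. Lemma 1(i), applied to $B$, gives a set $S=S_i$ with $f(O\cup S)\ge2v$.

We may also assume that every $S_j$ has value below $v$, so none is full. Let $O_1=O\cap\bigcup_jS_j$, $O_2=O\setminus O_1$, and $b=|O_2|/k$. Each $o\in O_2$ has $f(o|S)<v/k$. Therefore

$$f(O_1\cup S)\ge(2-b)v,\qquad f(O_1)\ge f(O\cup S)-f(O_2\cup S)\ge(1-b)v.$$

By Lemma 1(ii), adding at most $|O_2|$ elements of $S$ to $O_1$ gives a feasible set of value at least $(1-b)^2v+b(2-b)v=v$. ■

**Corollary 1** Let $\kappa=0$, $m<1$, and $0<\varepsilon<1/10$. Let $c^*$ be the infimum of those $c$ for which a deterministic algorithm with buffer size $ck$, given $\mathrm{OPT}$, has ratio $1/2-\varepsilon$ for all large $k$. Then

$$\frac{1-m}{2\varepsilon}-2+m\le c^*\le\left\lceil\frac{1-m}{2\varepsilon}\right\rceil.$$

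**Proof** Since $1/2-\varepsilon>2/5$, Theorem 1(a) forces $2\varepsilon\ge(1-m)/(c+2-m)$. The upper bound is Theorem 2 with $v=(1/2-\varepsilon)\mathrm{OPT}$. ■

**Remark** Theorem 1(b) needs some restriction on $m$. For $\kappa=0$ and even $k$, run Algorithm 1 with two sets of capacity $k/2$ and threshold $2v/k$, where $v=(1+m)\mathrm{OPT}/6$. A full set has value at least $v$. If neither is full, some $O_1\cup S_i$ is feasible and has value at least $\frac{1+m}2\mathrm{OPT}-2v=v$. This beats $m/2$ when $m<1/2$.

### 5.2 Randomized threshold algorithm

**Theorem 3** Let $m>0$ and $k\ge2$, and suppose we are given $v$ with $0<v\le\frac{1-\kappa}{2-\kappa}\mathrm{OPT}$. There is a randomized one-pass algorithm with buffer size $\mathcal O(k/m)$ whose output $S$, on every instance and order fixed in advance, is feasible and satisfies

$$\mathbf E\,H(S)\ge\Big(1-\frac{7+\ln k}{k}\Big)v.$$

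As before, we separately keep the $k$ elements with largest $P(e)$. Scale the objective so that $v=k$. By Lemma 2, we may assume $f(O)\ge2k$. The threshold is now $1$, and we measure the surplus of an element by

$$q_e(S)=\min\{1,\ 2(f(e|S)-1)^+\}.$$

This quantity is non-increasing in $S$, and it is zero for $e\in S$.

The algorithm retains an element with probability about $q_e$, and accepts it into $S$ with probability at most about $p$. A larger $p$ shrinks the buffer but increases the loss from non-monotonicity. We let $p$ grow with the surplus $y$ already earned, which pays for that loss. Four reserve sets supply elements for any unused slots. Put $J=\lceil5/m\rceil$ and $C=64(J+1)$.

**Algorithm 2 Surplus-driven sampling**

1. Set $S,Q,R_1,\dots,R_4\leftarrow\varnothing$ and $y\leftarrow0$. Throughout, $p=(y+\ln k)/(Ck)$.
2. For each arriving $e$:
   - (a) If some $i$ has $|R_i|<Jk$ and $f(e|R_i)\ge1/4$, add $e$ to one such $R_i$.
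   - (b) Draw independent uniform $u_e,u'_e\in(0,1)$, and add $e$ to $Q$.
   - (c) While some $e'\in Q$ has $u_{e'}\le\min\{p,q_{e'}(S)\}$, take the earliest such $e'$, set $y\leftarrow y+q_{e'}(S)$, and add $e'$ to $S$. Return $S$ as soon as $|S|=k$.
   - (d) Delete from $Q$ every $e'$ with $\min\{u_{e'},u'_{e'}\}>q_{e'}(S)$.
   - (e) If $|Q|>12Ck$, abort and return $\varnothing$.
3. Return the feasible subset of $S\cup Q\cup R_1\cup\dots\cup R_4$ that maximizes $f$.

The buffer size is at most $(1+12C+4J)k=\mathcal O(k/m)$. Lemmas 7–9 concern the run with Step 2(e) omitted.

A deleted element could never satisfy the condition in Step 2(c) again. We may therefore view each evaluation of that condition as a scan, in arrival order, of all arrived elements outside $S$. The scan *tests* whether $u_e\le a$, where $a=\min\{p,q_e(S)\}$, and stops at the first success. In particular, the evolution of $S$ is independent of the variables $u'_e$.

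Let $x_e$, initially $0$, be the largest level at which $e$ has been tested. Tests with $a\le x_e$ must fail and are skipped. Given all test outcomes so far, the variables $u_e$ of the unaccepted elements are independent and uniform on $(x_e,1)$. Since $p\le1/2$, a test with increment $\Delta=a-x_e$ succeeds with conditional probability in $[\Delta,2\Delta]$.

For the final set $S$, let $\Lambda=(1-f(O\cup S)/f(O))^+$. Then $f(O\cup S)\ge2k(1-\Lambda)$.

**Lemma 7** With $y$ at its final value, $2k\,\mathbf E\Lambda\le4(\mathbf Ey+\ln k)/C$.

**Proof** The increments of the tests of $e$ sum to at most the final value of $p$. Hence $\Pr[e\in S]\le2\mathbf Ep$. Apply Lemma 1(iii) with $A=O$ to the set that equals $S$ when $\Lambda>0$ and is empty otherwise. This gives $\mathbf E\Lambda\le2\mathbf Ep$. ■

**Lemma 8** With probability at least $1-3/k$, we have $|Q|\le12Ck$ after every execution of Step 2(d).

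**Proof** Let $I_i$ indicate success of test $i$, and let $\omega_i\in[0,1]$ be determined by the earlier tests. Since $1-e^{-\omega}\ge\omega/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le j}\omega_i(\Delta_i/2-I_i)\big)$ is a non-negative supermartingale starting at $1$. It reaches $k$ with probability at most $1/k$.

Apply this once with $\omega_i=1$, and once with $\omega_i$ equal to the current $q$-value of the tested element. As $q$-values never increase, with probability at least $1-2/k$ we have at all times

$$\sum_ex_e\le2(k+\ln k)\le4k,\qquad\sum_ex_eq_e(S)\le2(y+\ln k)=2Ckp.$$

Whenever Step 2(d) is reached, $x_e\ge\min\{p,q_e(S)\}$ for every arrived $e$. Use the first bound for the elements with $q_e<p$, and the second for the rest. Summing over arrived elements gives

$$\sum_eq_e(S)\le(2C+4)k.\tag{10}$$

Call a moment a *checkpoint* if it immediately follows the first successful test of an arrival, or if it is the end of the stream. There are at most $k+1$ checkpoints, and they are stopping times for the tests. At a checkpoint, let $S^-$ and $Q^-$ be the sets after the last completed arrival. Between changes of $S$, the pruned set $Q$ only grows. Its maximum size is therefore attained by some $Q^-$.

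Condition on a test history up to a checkpoint for which Eq. (10) held after the last completed arrival. Apart from at most one newly accepted element, each element then present belongs to $Q^-$ independently, with probability at most $2q_e(S^-)$. Their number $X$ has mean at most $5Ck$, so

$$\Pr[X\ge12Ck]\le2^{-12Ck}\,\mathbf E2^X\le2^{-12Ck}e^{5Ck}\le e^{-3Ck}.$$

The total failure probability is at most $2/k+(k+1)e^{-3Ck}\le3/k$. ■

**Lemma 9** There is a random variable $\Xi\ge0$ with $\mathbf E\Xi\le1/2$ such that the returned set has $f$-value at least $k+4y/C-2k\Lambda-\Xi$.

**Proof** Each accepted element has marginal at least $1+q_e/2$, so $f(S)\ge|S|+y/2$. If $|S|=k$, the claim holds with $\Xi=0$. Assume $|S|<k$, and condition on all tests.

Starting from $O^+=\varnothing$, scan $O$ in a fixed order. Add $o$ to $O^+$ whenever $\xi_o:=f(o|S\cup O^+)-1$ is positive. Submodularity gives

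$$f(O\cup S)\le f(S)+k+\sum_{o\in O^+}\xi_o.\tag{11}$$

Let $A=S\cup\{o\in O^+:u'_o\le2\xi_o\}$. Since $q_o(S)\ge\min\{1,2\xi_o\}$, we have $A\subseteq S\cup Q$. For $S\subseteq A'\subseteq A$, submodularity also gives

$$f(A')\ge f(S)+\sum_{o\in A'\setminus S}(1+\xi_o)\ge|A'|+y/2.\tag{12}$$

Every $o\in O^+$ with $\xi_o\ge1/2$ lies in $A$. Call the other elements of $O^+$ *light*, and let $Y$ count the light elements in $A$. The mean of $Y$ is $\mu=2\sum_{\text{light}}\xi_o$, and its variance is at most $\mu$.

Put $\Xi=(\mu/2-Y)^+$. If $\mu=0$, then $\Xi=0$. Otherwise $\Xi\le(Y-\mu)^2/(2\mu)$. In both cases $\mathbf E\Xi\le1/2$. By Eqs. (11) and (12),

$$f(A)\ge f(S)+\sum_{o\in O^+}\xi_o-\Xi\ge k-2k\Lambda-\Xi.\tag{13}$$

Let $j=k-|A|$. If $j\le y/4$, apply Eq. (12) with $|A'|=\min\{k,|A|\}$. This gives value at least $k+y/4$, which suffices.

Suppose $j>y/4$. We claim that some stored set $Z$ with $|Z|\le(J+1)k$ satisfies

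$$f(A\cup Z)\ge5k/4-2k\Lambda.\tag{14}$$

If some $R_i$ is full, take $Z=R_i$. Then $f(A\cup Z)\ge mf(R_i)\ge mJk/4\ge5k/4$.

Otherwise, Lemma 1(i) gives an $i$ with $f(O\cup S\cup R_i)\ge\frac34f(O\cup S)$. Let $Z$ consist of $R_i$ and all elements of $O$ in the four reserve sets. Every element of $O\setminus Z$ has marginal below $1/4$ with respect to $R_i$. Also $A\cup Z\cup O=O\cup S\cup R_i$. Hence $f(A\cup Z)\ge\frac32k(1-\Lambda)-k/4$, which proves the claim.

Finally, apply Lemma 1(ii) with $M=(J+1)k$ to Eqs. (13) and (14). It gives a stored feasible set of value at least

$$k+\frac{j}{4(J+1)}-2k\Lambda-\Xi\ge k+\frac{4y}C-2k\Lambda-\Xi.\qquad■$$

**Proof of Theorem 3** Restore Step 2(e). By Lemma 8, it changes the run with probability at most $3/k$. The bound in Lemma 9 never exceeds $2k$, so aborting lowers its expectation by at most $6$. By Lemma 7, the terms with $\mathbf Ey$ cancel, and the expected value is at least

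$$k-\frac{4\ln k}C-\frac12-6\ge k-7-\ln k.$$

Undoing the scaling and using $H\ge f$ completes the proof. ■

## 6 Conclusion

With known optimum and $\kappa=0$, the ratio $m/2$ of Yang et al. is asymptotically optimal for deterministic algorithms storing $k$ elements when $m\ge7/8$. Coming within a small $\varepsilon$ of $1/2$ costs deterministic algorithms $(1-m)k/(2\varepsilon)\pm2k$ elements. For $m>0$ and a stream fixed in advance, randomized algorithms reach $1/2-o(1)$ with $\mathcal O(k/m)$ elements.

We have not shown that the bounds are tight for $\kappa>0$ or for an unknown optimum. The best deterministic ratio with $k$ elements for $m<7/8$ is also open, as is whether randomization reaches $1/2-o(1)$ with $\mathcal O(k)$ elements at $m=0$.
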